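# On Switching Stabilizability of Switched Linear Systems: A Short Converse Theorem and a Correction for Filippov Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhang stated that five properties of a continuous-time switched linear system with finitely many modes are equivalent. These are stabilizability by measurable signals, by feedback in Filippov sense, by sampled feedback, and by signals on a uniform time grid, and the existence of a control-Lyapunov function that is a minimum of finitely many quadratic forms. We give a short elementary proof that the four properties other than the Filippov one are equivalent, with signals allowed to depend on the initial state, and that the Filippov property implies them. The remaining implication is false as stated: we exhibit a stabilizable system with two modes in dimension three for which every measurable switching law has nonzero Filippov equilibria. The five-way equivalence is restored when decay is required only of the Filippov solutions that are limits of sampled solutions or whose sliding is attractive.

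## I. Introduction

A switched linear system (SLS) can be controlled through a time signal or through a state-feedback law, and a discontinuous law admits several notions of solution. Each choice gives a notion of stabilizability. The main theorem of Lu and Zhang [1, Theorem 4] asserts that the following properties of a continuous-time SLS coincide:

- (i) switching stabilizability;
- (ii) feedback stabilizability in Filippov sense;
- (iii) exponential feedback stabilizability in sample-and-hold sense with bounded sampling rate;
- (iv) exponential discrete switching stabilizability;
- (v) existence of a control-Lyapunov function (CLF) that is the pointwise minimum of finitely many quadratic forms.

The central implication is (i) ⇒ (v). In [1] it is obtained from Grüne's stabilization theorem for homogeneous systems [2], a chattering lemma, a resampling argument, a discrete-time converse theorem [3], and estimates for value functions as the sampling period tends to zero.

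We replace this chain by one construction. Choose finitely many signals that between them shrink every unit vector. Solve a Lyapunov differential equation backward along each signal, and take the minimum of the resulting quadratic forms over a fine time grid. At a nonzero state, the minimizing form is never the last one on its grid. Comparing it with the next one gives the decrease condition. A Taylor expansion then yields (iii), and (iii) ⇒ (iv) ⇒ (i) is immediate. This cycle uses only compactness and basic facts about linear differential equations.

The same construction gives (ii) ⇒ (v). However, **the converse (v) ⇒ (ii) is false under the definition in [1]**, which requires every Filippov solution starting near the origin to converge. The theorem therefore cannot be proved exactly as printed. We give a counterexample, and we prove the five-way equivalence with (ii) replaced by a restricted property (ii\*). The restriction is guided by a companion paper of Lu and Zhang [4], which keeps attractive sliding motions and discards the others. Every implication among (i)–(v) is thus either proved or refuted below.

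Several ingredients have precedents. Covering the unit sphere by finitely many contracting signals is standard; see Sun and Ge [5]. Jungers and Mason [6] give a continuous-time converse theorem with a homogeneous CLF, defined by optimizing over all signals and times rather than by finitely many quadratic forms. The closest construction known to us is the discrete-time one of Fiacchini and Jungers [7], based on preimages of a ball under matrix products of bounded length. Comparing the minimizing form with the other forms is also the mechanism of the Lyapunov–Metzler inequalities of Geromel and Colaneri [8]. Sampled feedback from a nonsmooth CLF follows the approach of [9], and limits of sampled motions go back to Krasovskii and Subbotin [10]. The counterexample is an instance of a known topological obstruction [11], [12]. Our contributions are the time-grid argument in continuous time and the correction of the Filippov statement.

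Section II fixes the definitions. Section III constructs the CLF. Section IV derives feedback laws from it and presents the counterexample. Section V assembles the main theorem.

**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathcal N(x;\delta)$ is the open ball of radius $\delta$ about $x$. We write $\operatorname{co}$ and $\overline{\operatorname{co}}$ for the convex hull and its closure. Measure means Lebesgue measure, and $\mathbb R_+=[0,\infty)$.

## II. Notions of Switching Stabilizability

Fix real $n\times n$ matrices $A_1,\dots,A_M$ and consider

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\mathcal Q=\{1,\dots,M\}.\tag{1}$$

Put $\mathcal A=\operatorname{co}\{A_1,\dots,A_M\}$ and $L=\max_i\|A_i\|$. The exponential notions below refer to the estimate

$$\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|,\qquad t\in\mathbb R_+,\tag{2}$$

with constants $C,\gamma>0$ common to all the trajectories concerned.

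**Definition 1 (Switching Stabilizability).** System (1) is *switching stabilizable* if every $\epsilon>0$ admits a $\delta>0$ with the following property. From each $z\in\mathcal N(0;\delta)$, some measurable signal produces a trajectory that stays in $\mathcal N(0;\epsilon)$ and tends to $0$.

A *switching law* is a map $\nu:\mathbb R^n\to\mathcal Q$. A *sampling schedule* $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with diameter $d(\pi)=\sup_k(t_{k+1}-t_k)$. The corresponding *sample-and-hold (S-H) solution* uses mode $\nu(x(t_k))$ on $[t_k,t_{k+1})$.

**Definition 2 (S-H Stabilizability).** System (1) is *exponentially feedback stabilizable in S-H sense with bounded sampling rate* if, for some law $\nu$ and some $h_0>0$, all S-H solutions with $d(\pi)<h_0$ satisfy (2).

**Definition 3 (Discrete Switching Stabilizability).** System (1) is *exponentially discrete switching stabilizable* if there is $h_0>0$ with the following property. For each $h\in(0,h_0)$ and each initial state, some signal that is constant on every interval $[kh,(k+1)h)$ produces a trajectory satisfying (2).

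*Remark 1.* The signal in Definition 3 may depend on the initial state. This is how the notion is used in the step (iii) ⇒ (iv) of [1], and the equivalence requires it. For example, the four modes $\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, $\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}$ have the CLF $\|x\|^2$. Their transition matrices all have determinant one, so no single signal sends every state to $0$.

For a measurable law $\nu$, the *Filippov map* is

$$F_\nu(x)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\,\{A_{\nu(y)}y:\ y\in\mathcal N(x;\delta)\setminus S\}.$$

A *Filippov solution* is a locally absolutely continuous curve with $\dot x\in F_\nu(x)$ almost everywhere. Since the closed-loop field is measurable and has linear growth, such a solution exists on $\mathbb R_+$ from every initial state [13].

**Definition 4 (Filippov Stabilizability [1]).** System (1) is *feedback stabilizable in Filippov sense* if, for some measurable law, every $\epsilon>0$ admits a $\delta>0$ such that *every* Filippov solution starting in $\mathcal N(0;\delta)$ stays in $\mathcal N(0;\epsilon)$ and tends to $0$.

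The corrected statement involves two classes of curves. A *sampling limit* is a locally uniform limit of S-H solutions with a common initial state and with $d(\pi)\to0$. Sampling limits exist from every initial state by the Arzelà–Ascoli theorem, because S-H solutions satisfy $\|\dot x\|\le L\|x\|$.

Next, call mode $i$ *incoming* at $y$ if $\nu(y-\delta A_iy)=i$ for arbitrarily small $\delta>0$. A Filippov solution is *regular* if, at almost every time, either $\dot x=A_{\nu(x)}x$ or $\dot x$ is a convex combination of vectors $A_ix$ with $i$ incoming at $x$. This expresses that any sliding is attractive. It is adapted from [4, Definitions 5 and 6].

**Definition 5 (Restricted Filippov Stabilizability).** System (1) is *exponentially feedback stabilizable in restricted Filippov sense* if, for some measurable law,

- (a) every sampling limit is a Filippov solution and satisfies (2), and
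- (b) every regular Filippov solution satisfies (2).

## III. A Direct Converse Control-Lyapunov Function Theorem

### A. Pointwise Minimum Control-Lyapunov Functions

Let $V=\min_{1\le j\le m}V_j$, where $V_j(x)=x^\top P_jx$ and each $P_j$ is symmetric. Call $j$ *active* at $x$ if $V_j(x)=V(x)$. The function $V$ is locally Lipschitz. An index that is inactive at $x$ remains inactive nearby, so the one-sided directional derivative of $V$ is

$$DV(x;v)=\min_{j\text{ active at }x}2x^\top P_jv.\tag{3}$$

**Definition 6 (pm-PQCLF [1]).** Such a function $V$ is a *pointwise minimum piecewise quadratic CLF* if the following hold:

1. each $V_j$ is strictly smaller than all the others at some point;
2. $V$ is positive away from $0$ and has bounded sublevel sets;
3. for some continuous $W:\mathbb R^n\to\mathbb R_+$ that is positive away from $0$,

$$\min_{i\in\mathcal Q}DV(x;A_ix)\le-W(x),\qquad x\in\mathbb R^n.\tag{4}$$

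Condition 2 says exactly that every $P_j$ is positive definite. Condition 1 can always be arranged by deleting offending forms one at a time, which leaves $V$ unchanged. The substance of the definition is therefore (4).

### B. Construction on a Time Grid

For measurable $B:[0,T]\to\mathcal A$, let $\Phi_B(t,s)$ be the transition matrix of $\dot x=B(t)x$. We need only the following weak hypothesis.

> **(H)** For every unit vector $z$, there are an integer $T\ge1$ and a measurable $B:[0,T]\to\mathcal A$ with $\|\Phi_B(T,0)z\|<1$.

**Theorem 1.** *If (H) holds, then system (1) has a pm-PQCLF.*

*Proof.* For each unit vector $z$, take $T$ and $B$ from (H), and then $\lambda>0$ with $e^{\lambda T}\|\Phi_B(T,0)z\|^2<1$. This inequality persists near $z$. By compactness, finitely many triples $(T_l,B_l,\lambda_l)$ serve the whole unit sphere. Put $\lambda=\min_l\lambda_l$ and

$$P_l(s)=e^{\lambda(T_l-s)}\,\Phi_{B_l}(T_l,s)^\top\Phi_{B_l}(T_l,s),\qquad 0\le s\le T_l.$$

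Then $P_l(T_l)=I$, whereas $\min_l x^\top P_l(0)x<1$ for every unit vector $x$. Since $\partial_s\Phi_B(T,s)=-\Phi_B(T,s)B(s)$, we have

$$\dot P_l=-\lambda P_l-B_l^\top P_l-P_lB_l\qquad\text{almost everywhere.}\tag{5}$$

These finitely many curves are positive definite and Lipschitz on compact intervals. Fix $a>0$ with $P_l(s)\succeq aI$ for all $l$ and $s$, and fix a common Lipschitz constant $K$. Choose $h=1/N$, with $N$ a positive integer, such that $2LKh\le\lambda a/2$. Define

$$V(x)=\min_l\ \min_{s\in\{0,h,2h,\dots,T_l\}}x^\top P_l(s)x.\tag{6}$$

Let $x$ be a unit vector, let $(l,s)$ attain this minimum, and put $q(t)=x^\top P_l(t)x$. Since $q(s)<1=q(T_l)$, we have $s<T_l$. Hence $s+h$ is also a grid point, and minimality gives $q(s+h)\ge q(s)$.

As $q$ is absolutely continuous, there is $t\in(s,s+h)$ at which (5) holds and $\dot q(t)\ge0$. At this time,

$$2x^\top P_l(t)B_l(t)x\le-\lambda q(t)\le-\lambda a.$$

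Because $B_l(t)$ is a convex combination of the modes, some $i\in\mathcal Q$ satisfies $2x^\top P_l(t)A_ix\le-\lambda a$. By (3),

$$DV(x;A_ix)\le2x^\top P_l(s)A_ix\le-\lambda a+2LKh\le-\lambda a/2.$$

By homogeneity, (4) holds with $W(x)=\lambda a\|x\|^2/2$. ∎

The constants $\lambda$, $a$ and $K$ are fixed before the grid is chosen, so there is no dependence on $h$ to estimate. The measurable signals $B_l$ are used as they are, without approximation by piecewise constant ones.

## IV. From Control-Lyapunov Functions to Switching Laws

### A. Sample-and-Hold Solutions

A minimum is bounded above by each of its terms. To make $V$ decrease over a sampling interval, it is therefore enough to decrease one form that is active at the start.

**Lemma 1.** *Let $V$ be a pm-PQCLF. There are $h_0,\gamma>0$ such that the closed cones*

$$\mathcal K_i=\{x:\ V(e^{tA_i}x)\le e^{-2\gamma t}V(x)\ \text{ for all }t\in[0,h_0]\},\qquad i\in\mathcal Q,\tag{7}$$

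*cover $\mathbb R^n$. Under any law with $x\in\mathcal K_{\nu(x)}$ for all $x$, the S-H solutions with $d(\pi)<h_0$ satisfy (2).*

*Proof.* Choose $a,b,c>0$ such that $a\le V\le b$ and $W\ge c$ on the unit sphere. Given a unit vector $x$, (3) and (4) provide a mode $i$ and an active index $j$ with $2x^\top P_jA_ix\le-c$. By Taylor's formula,

$$V(e^{tA_i}x)\le V_j(e^{tA_i}x)\le V(x)-ct+Rt^2,\qquad 0\le t\le1,$$

where $R>0$ is independent of $x$, $i$ and $j$. Set $h_0=\min\{1,c/(2R)\}$ and $\gamma=c/(4b)$. For $t\le h_0$, the right side is at most

$$V(x)-ct/2\le(1-2\gamma t)V(x)\le e^{-2\gamma t}V(x).$$

Thus the cones cover $\mathbb R^n$. Applying (7) on successive sampling intervals gives $V(x(t))\le e^{-2\gamma t}V(x(0))$. This yields (2) with $C=\sqrt{b/a}$. ∎

Theorem 1 and Lemma 1 contain all the work needed for the equivalence of (i), (iii), (iv) and (v). The remainder of this section concerns only the Filippov statements.

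### B. Filippov Solutions

We first record the usual description of $F_\nu$. For a measurable law $\nu$, let $E_i$ be the set of points all of whose neighborhoods meet $\nu^{-1}(i)$ in positive measure. The sets $E_i$ are closed and cover $\mathbb R^n$. The set $Z=\{y:y\notin E_{\nu(y)}\}$ is null, because the complement of $E_i$ is a countable union of balls that meet $\nu^{-1}(i)$ in null sets. Moreover,

$$F_\nu(x)=\operatorname{co}\{A_ix:\ x\in E_i\}.\tag{8}$$

Indeed, if $x\in E_i$, then $x$ lies in the closure of $\nu^{-1}(i)\setminus S$ for every null set $S$, so $A_ix\in F_\nu(x)$. Conversely, for small $\delta$ the ball $\mathcal N(x;\delta)$ meets only those $E_i$ that contain $x$. For $y$ in this ball and outside $Z$, the vector $A_{\nu(y)}y$ is then within $L\delta$ of the right side of (8). Letting $\delta\to0$ gives the other inclusion.

**Lemma 2.** *A system with a pm-PQCLF is exponentially feedback stabilizable in restricted Filippov sense.*

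*Proof.* Start with the measurable law $x\mapsto\min\{i:x\in\mathcal K_i\}$. Since $\mathcal K_i$ is closed, $E_i\subseteq\mathcal K_i$. On the null set $Z$, change the value to $\min\{i:x\in E_i\}$. This does not affect the sets $E_i$, and the resulting law $\nu$ satisfies

$$x\in E_{\nu(x)}\subseteq\mathcal K_{\nu(x)},\qquad x\in\mathbb R^n.\tag{9}$$

(a) Let $x$ be a sampling limit of S-H solutions $x_k$. It is locally Lipschitz, and it satisfies (2) by Lemma 1. Fix $t>0$ at which $\dot x(t)$ exists. Take $\delta$ so small that $\mathcal N(x(t);\delta)$ meets only those $E_i$ that contain $x(t)$.

For small $s>0$ and all large $k$, the curve $x_k$ stays in this ball on $[t-s,t+s]$, and its schedule has diameter less than $s$. By (8) and (9), $\dot x_k$ is within $L\delta$ of $F_\nu(x(t))$ almost everywhere on $[t,t+s]$. By convexity, so is its average $(x_k(t+s)-x_k(t))/s$. Letting $k\to\infty$, then $s\to0$, then $\delta\to0$ gives $\dot x(t)\in F_\nu(x(t))$.

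(b) Along a Filippov solution, $V(x(t))$ is locally absolutely continuous, with derivative $DV(x;\dot x)$ almost everywhere. It therefore suffices to show $DV(y;v)\le-2\gamma V(y)$ for the two kinds of velocity $v$ that regularity allows at a state $y$. For $v=A_{\nu(y)}y$, differentiate the inequality in (7) at $t=0$.

For the second kind, fix an index $j$ active at $y$, and let $i$ be incoming at $y$. By (9), $y_\delta=y-\delta A_iy$ lies in $\mathcal K_i$ for a sequence $\delta\downarrow0$. Since $e^{\delta A_i}y_\delta=y+O(\delta^2)$,

$$V_j(y)+O(\delta^2)=V(e^{\delta A_i}y_\delta)\le e^{-2\gamma\delta}V_j(y_\delta).$$

Comparing terms of first order in $\delta$ gives $2y^\top P_jA_iy\le-2\gamma V(y)$. The same $j$ serves every incoming mode, so by (3) the required bound holds for all their convex combinations. ∎

### C. An Obstruction to Stabilizing All Filippov Solutions

Some restriction on the solutions in Lemma 2 is unavoidable, whichever law is used.

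**Theorem 2.** *The system in $\mathbb R^3$ with modes*

$$A_1=\begin{pmatrix}0&0&1\\0&0&0\\-1&0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0&0\\0&0&1\\0&-1&-1\end{pmatrix}$$

*is switching stabilizable. Under every measurable law, it has nonzero constant Filippov solutions arbitrarily close to the origin.*

*Proof.* Mode $i$ acts on $(x_i,x_3)$ by the Hurwitz matrix $\begin{pmatrix}0&1\\-1&-1\end{pmatrix}$ and leaves the other coordinate constant. Hence

$$e^{TA_2}e^{TA_1}\to\operatorname{diag}(1,0,0)\operatorname{diag}(0,1,0)=0\qquad\text{as }T\to\infty.$$

Alternating the two modes, each for a sufficiently long fixed time $T$, therefore stabilizes the system.

Now fix a measurable law $\nu$ and $r>0$. On the circle $\Gamma=\{x:\ x_3=0,\ \|x\|=r\}$ we have $A_ix=-x_ie_3$, where $e_3=(0,0,1)^\top$. The closed sets

$$\Gamma_\pm=\bigcup_{i=1,2}\{x\in\Gamma\cap E_i:\ \pm x_i\ge0\}$$

cover $\Gamma$. Both are nonempty, since $\pm(r,r,0)^\top/\sqrt2\in\Gamma_\pm$. As $\Gamma$ is connected, they share a point $z$.

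By (8), the convex set $F_\nu(z)$ contains a nonpositive and a nonnegative multiple of $e_3$. It therefore contains $0$, and $x(t)\equiv z$ is a Filippov solution of norm $r$. ∎

*Remark 2.* This system has a pm-PQCLF by Theorem 1. The step of [1] that fails is thus its Lemma 8, the implication (v) ⇒ (ii), which is attributed there to [14]. The example concerns that implication with all Filippov solutions counted. It does not conflict with results that count only attractive sliding.

*Remark 3.* Every velocity $v=Bx$ with $B\in\operatorname{co}\{A_1,A_2\}$ satisfies $v_1v_2\ge0$, so these velocities fill no neighborhood of $0$. The example thus violates Brockett's condition, whose necessity for set-valued feedback was shown by Ryan [11]. See [12] for the related link between Filippov stabilization and smooth CLFs.

## V. Equivalence of the Stabilizability Notions

To pass from Filippov solutions to (H), we use Filippov's measurable selection lemma [15] in the following form. If $x$ is continuous, $v$ is measurable, and $v(t)\in\{Bx(t):B\in\mathcal A\}$ almost everywhere, then $v(t)=B(t)x(t)$ almost everywhere for some measurable $B(\cdot)$ with values in $\mathcal A$.

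**Theorem 3.** *For system (1), the following five properties are equivalent:*

- (i) *switching stabilizability;*
- (ii\*) *exponential feedback stabilizability in restricted Filippov sense;*
- (iii) *exponential feedback stabilizability in S-H sense with bounded sampling rate;*
- (iv) *exponential discrete switching stabilizability;*
- (v) *existence of a pm-PQCLF.*

*Property (ii), Filippov stabilizability as in Definition 4, implies all five. They do not imply (ii) in general, even for $n=3$ and $M=2$.*

*Proof.* We first establish the cycle

$$\text{(i)}\Rightarrow\text{(H)}\Rightarrow\text{(v)}\Rightarrow\text{(iii)}\Rightarrow\text{(iv)}\Rightarrow\text{(i)}.$$

Assume (i), and let $z$ be a unit vector. Some signal $\sigma$ sends a small positive multiple of $z$ to $0$, and by linearity it sends $z$ to $0$. Thus (H) holds with $B(t)=A_{\sigma(t)}$ and a large integer $T$. Theorem 1 gives (H) ⇒ (v), and Lemma 1 gives (v) ⇒ (iii). The schedules $t_k=kh$ give (iii) ⇒ (iv), and estimate (2) gives (iv) ⇒ (i).

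Lemma 2 gives (v) ⇒ (ii\*). Now assume either (ii) or (ii\*), and let $z$ be a unit vector. Some Filippov solution $x$ starting at a small positive multiple of $z$ tends to $0$. By (8) and the selection lemma, $\dot x=B(t)x$ for a measurable $B$ with values in $\mathcal A$. Hence $\Phi_B(t,0)z\to0$, and (H) holds.

The last assertion follows from Theorem 2. ∎

*Remark 4.* The asymptotic versions of (iii) and (iv), listed in the introduction of [1], follow from the exponential versions and imply (i). They are therefore equivalent to these five properties as well.

## VI. Conclusion

The explicit function (6) and one Taylor estimate prove that stabilizability by measurable signals, by sampled feedback and by uniformly timed signals are each equivalent to the existence of a pm-PQCLF. No chattering lemma, homogeneous stabilization theorem or discrete-time converse theorem is needed. Stabilizing all Filippov solutions is a strictly stronger requirement, while its restriction to sampling limits and regular solutions is equivalent to the other properties. We have not determined whether the unrestricted equivalence holds for planar systems.
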